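# An Approximation Scheme for Mobile Facility Location in Minor-Free Graphs and Doubling Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *mobile facility location* problem, facilities and clients start at given points of a metric space, and we must move them so that every client meets a facility while minimizing the total distance traveled. Friggstad and Salavatipour gave the first constant-factor approximation and showed that the problem is APX-hard in general metrics. Ahmadian, Friggstad and Swamy improved the ratio to $3+\epsilon$ by a local search that rematches all facilities after every swap. We prove that this local search is a polynomial time approximation scheme on edge-weighted graphs excluding a fixed minor and on metrics of fixed doubling dimension. These include planar graphs and finite subsets of fixed-dimensional Euclidean space. The number of facilities and the client demands are arbitrary. As in the original problem, all facilities pay the same cost per unit of distance. The proof shows that, in these metrics, the difference between any two solutions splits into swaps of constant size that account for nearly the whole difference in cost.

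## 1 Introduction

Suppose a health authority keeps mobile clinics at depots in a road network. It may drive each clinic to a new site, after which every patient travels to the nearest clinic. Driving a clinic is paid for once and may shorten the trips of many patients. Where should the clinics go?

Formally, we are given a finite metric $(V,d)$, a list of $k$ facilities with start locations $h_1,\dots,h_k\in V$, and a set of clients $J\subseteq V$ with demands $D_j\ge 0$. A *solution* is a multiset $S$ of $k$ points of $V$. Let $W(S)$ be the minimum cost of a perfect matching between the start locations and $S$. The goal is to minimize
$$\mathrm{cost}(S)=W(S)+\sum_{j\in J}D_j\,d(j,S).$$
This is the *minimum total movement mobile facility location* problem, or TM-MFL, posed by Demaine et al. [5].

When demands are very large, TM-MFL becomes the $k$-median problem [11]. Thus a basic question is whether the movement of facilities makes approximation harder. In planar graphs and in the Euclidean plane, $k$-median has a polynomial time approximation scheme (PTAS). We show that TM-MFL has one too.

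**Related Works:** Friggstad and Salavatipour [11] gave an 8-approximation for TM-MFL by LP rounding and proved APX-hardness. They also showed that a local search which moves a bounded number of facilities at a time has an unbounded locality gap, even on a cycle.

Ahmadian, Friggstad and Swamy [1] considered a different neighborhood. A *$p$-swap* replaces at most $p$ elements of $S$, and the new solution is evaluated with a new minimum cost matching. They proved that this gives a $(3+\epsilon)$-approximation, even with facility weights, matching the bound of Arya et al. [2] for $k$-median. TM-MFL also reduces to matroid median [16]. For $k$-median in general metrics the ratio has since been improved to $1+2/e+\epsilon$ [15].

Local search is a PTAS for $k$-median in minor-free graphs and fixed-dimensional Euclidean space, by Cohen-Addad, Klein and Mathieu [3], and in doubling metrics, by Friggstad, Rezapour and Salavatipour [10]. Both proofs cut two solutions into small regions and combine regions until each swap opens no more facilities than it closes. For $k$-median the combined regions may be anywhere. In TM-MFL, a facility that is freed in one region must be transported to the other, and this cost can exceed the gain of the swap.

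Embeddings into graphs of polylogarithmic treewidth [4, 17] suggest quasi-polynomial time schemes by dynamic programming. We know of no published polynomial time ratio below 3 for TM-MFL, even in planar graphs or in the plane.

**Our results:** Our main result is the following.

**Theorem 1.1** *Fix $\epsilon>0$, and fix either a graph $H$ or a bound on the doubling dimension. There is a constant $p$ such that local search with $p$-swaps is a deterministic polynomial time $(1+\epsilon)$-approximation for TM-MFL on shortest path metrics of edge-weighted $H$-minor-free graphs, or on metrics of that doubling dimension, respectively.*

It follows from a statement about two arbitrary solutions.

**Theorem 1.2** *For either class of metrics in Theorem 1.1 and every $\epsilon>0$, there is a constant $p$ with the following property. For any two solutions $S$ and $O$, there are solutions $S_1,\dots,S_m$ with $m\le k$, each obtained from $S$ by a $p$-swap, such that*
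$$\sum_{a=1}^m\big(\mathrm{cost}(S_a)-\mathrm{cost}(S)\big)\le \mathrm{cost}(O)-\mathrm{cost}(S)+\epsilon\big(\mathrm{cost}(S)+\mathrm{cost}(O)\big).$$

The solutions $S_a$ use only locations of $S$ and $O$. Hence both theorems also hold when destinations are restricted to a given subset of $V$. An easy variant of the reduction in [11] shows that a fully polynomial scheme should not be expected.

**Theorem 1.3** *Unless $P=NP$, TM-MFL has no fully polynomial time approximation scheme, even on planar graphs with unit edge lengths.*

**Remark:** Several ingredients come from earlier work. The alternating paths of Step 1 follow [1]. Randomly shifted bands of scales, and pairs that are never separated, appear in [10]. Giving up a few optimal facilities to pay for copies of others appears in [3]. The bottom-up balancing is the kind used for block-structured integer programs [8].

The main new idea is to sort facilities by the *cost that depends on them*, as well as by their spacing. Each facility then matters at only two scales, one for its clients and one for its movement. Both scales fit into a single forest of constant depth.

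Section 2 proves Theorem 1.2 for all metrics with a certain decomposition property, and deduces Theorem 1.1. Section 3 verifies the property for our two classes. Section 4 proves Theorem 1.3.

## 2 Decomposing the Difference Between Two Solutions

A *walk* is a sequence of points $x_0,\dots,x_m$ with $m\ge1$. Its length is $\sum_q d(x_q,x_{q+1})$. In a rooted forest every node counts as its own ancestor and descendant. The *depth* is the largest number of nodes on a path from a root to a leaf.

Suppose $V$ is partitioned into *clusters*, and the clusters are the nodes of a rooted forest. A *hub* of a walk is a cluster that is an ancestor of the clusters of all of $x_0,\dots,x_m$ and contains a point $z$ with
$$d(x_q,z)+d(z,x_{q+1})=d(x_q,x_{q+1})$$
for some $q$. We call $z$ the *hub point*.

**Definition 2.1** A class of metrics *has hub forests* if there are a constant $b\ge1$ and a function $t(\Lambda,\theta)$ with the following property. For every metric in the class and all $\rho>0$, $\Lambda\ge1$ and $0<\theta<1$, there is a random partition into clusters of diameter at most $\rho$, with a rooted forest of depth at most $t(\Lambda,\theta)$ on the clusters, such that:

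1. any two points $x,y$ lie in different clusters with probability at most $b\,d(x,y)/\rho$;
2. any walk of length at most $\Lambda\rho$ has a hub with probability at least $1-\theta$.

Fix such a class, two solutions $S$ and $O$, and $0<\epsilon\le 1/2$. We regard the $2k$ elements of $S$ and $O$ as distinct objects, even when their locations coincide. Put $U=\mathrm{cost}(S)+\mathrm{cost}(O)$ and
$$\theta=\epsilon^4,\quad N=\lceil 1/\theta\rceil,\quad Q=100b/\epsilon^5,\quad \Lambda=Q^N,\quad t=t(\Lambda,\theta),\quad M=\lceil t/\theta\rceil .$$
In this section $O(\cdot)$ hides only absolute constants. We prove Theorem 1.2 with error $O(\epsilon U)$, which suffices after rescaling $\epsilon$. The construction is used only in the analysis.

### 2.1 Outline of the Proof

We partition the elements of $S$, and of a slightly modified $O$, into small groups. Each group defines a swap. There are five steps.

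**Step 1: Pairing the solutions.** We pair $S$ with $O$ along routes that account for the difference in movement cost. Some pairs are *locks*, whose ends always stay in one group. They give every client a fallback in every swap.

**Step 2: Separating the stakes.** Each pair gets a *stake*, which measures the cost that depends on it. We remove all interaction between pairs with very different stakes.

**Step 3: Finding hubs.** For each range of stakes we build one forest of constant depth. It contains hubs for most routes, locks and clients.

**Step 4: Choosing donors.** One facility may be needed in many swaps. We give up a small random set of pairs to provide copies of it.

**Step 5: Forming the groups.** We merge elements from the leaves upward, so that clients stay served and the routes balance at every hub.

### 2.2 Pairing the Solutions

Suppose the optimal matchings send facility $i$ to $s_i\in S$ and to $o_i^*\in O$. An *arc* is an ordered pair of points, and its length is their distance. A multiset of arcs *realizes* a solution $S'$ if, at every point, in-degree minus out-degree equals the number of elements of $S'$ there minus the number of start locations there.

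Such a multiset has total length at least $W(S')$: decompose it into paths and cycles and use the triangle inequality. The arcs $(h_i,s_i)$ realize $S$ and have total length $W(S)$.

A *route* is a walk whose steps are labeled *forward* or *backward*, where each backward step goes from $s_i$ to $h_i$ for a specified $i$. Its *signed length* counts backward steps negatively. To *apply* a route, we insert its forward steps as arcs and delete the arc $(h_i,s_i)$ for each backward step. This moves one unit of net inflow from the start of the route to its end, and changes the total length by the signed length.

For $x\in V$, put $r(x)=d(x,S)+d(x,O)$.

**Lemma 2.2** *We can order $O$ as $o_1,\dots,o_k$ and choose a route from each $s_i$ to $o_i$, of length $L_i$ and signed length $g_i$, such that:*

1. *each arc $(h_i,s_i)$ is used by at most one backward step overall;*
2. *$\sum_i g_i\le W(O)-W(S)+2\epsilon U$ and $\sum_i L_i\le 2U$;*
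3. *for every $x\in V$ there is an $i$ with both $s_i$ and $o_i$ within $4r(x)/\epsilon$ of $x$.*

**Proof.** Let $\lambda_i=d(s_i,o_i^*)$, so that $\sum_i\lambda_i\le U$. Map each $o\in O$ to a nearest element $\sigma(o)$ of $S$. If $\sigma^{-1}(s_i)$ is nonempty, let the *partner* of $i$ be its element nearest to $s_i$, and let $d_i$ be their distance. Call $i$ a *relay* if it has a partner and $d_i<\epsilon\lambda_i$. The values $d_i$ of the relays sum to at most $\epsilon U$.

If $i$ is a relay, let $o_i$ be its partner. Its route is one forward step.

If $i$ is not a relay, go backward from $s_i$ to $h_i$ and then forward to $o_i^*$. If $o_i^*$ is the partner of a relay $i'$, go forward to $s_{i'}$ and continue from there in the same way. Otherwise stop, and let $o_i$ be the element reached.

The successor map $i\mapsto i'$ is injective, and its image is the set of relays. So it splits the indices into disjoint paths starting at the non-relays, and cycles of relays. The paths end at exactly the elements of $O$ that are not partners of relays. Thus we have ordered $O$, and (1) holds.

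Each cycle of relays defines a closed route by the same rule. Its signed length is nonnegative, since otherwise applying it would realize $S$ with length below $W(S)$. The signed lengths of the paths and cycles sum to $W(O)-W(S)+\sum_{\text{relays}}d_i$, and their lengths sum to $W(O)+W(S)+\sum_{\text{relays}}d_i$. Discarding the cycles and adding the one-step routes gives (2).

For (3), let $o$ be an element of $O$ nearest to $x$, let $s_i=\sigma(o)$, and let $\Delta=d(o,S)\le r(x)$. Then $d_i\le\Delta$. If $i$ is a relay, then $s_i$ and $o_i$ are within $2\Delta$ of $o$.

Otherwise $\lambda_i\le\Delta/\epsilon$. Either $o_i=o_i^*$, or $o_i^*=o_{i'}$ for a relay $i'$, in which case $d_{i'}=d(o_i^*,S)\le\lambda_i$. So pair $i$ or pair $i'$ has both ends within $\Delta+2\Delta/\epsilon$ of $o$. Adding $d(x,o)\le r(x)$ proves (3). □

We call $s_i$ the *source* and $o_i$ the *target* of *pair* $i$, and put $\ell_i=d(s_i,o_i)\le L_i$. Scan the pairs in nondecreasing order of $\ell_i$. Make $i$ a *lock* unless an earlier lock $i'$ has $d(s_i,s_{i'})\le4\ell_i$. Define
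$$\delta(x)=\min_{\text{locks } i}\ \max\{d(x,s_i),d(x,o_i)\}.$$
This function is 1-Lipschitz.

**Lemma 2.3** *Every $x\in V$ has $\delta(x)\le44r(x)/\epsilon$. Distinct locks $i,i'$ satisfy $d(s_i,s_{i'})>4\max\{\ell_i,\ell_{i'}\}$. Every lock $i$ has $\delta(s_i)=\delta(o_i)=\ell_i$.*

**Proof.** If pair $i$ has both ends within $R$ of $x$, then $\ell_i\le2R$, and some lock has both ends within $R+5\ell_i\le11R$ of $x$. Now use Lemma 2.2(3). The second claim follows from the scan, and it implies the third. □

For a client $j$, fix nearest elements $s(j)\in S$ and $o(j)\in O$, and a lock attaining $\delta(j)$. We say that $j$ *owns* this lock and the pairs containing $s(j)$ and $o(j)$. Put
$$u_j=D_j\,r(j),\qquad m_j=\max\{d(j,S),d(j,O)\},$$
and note that $\sum_j u_j\le U$.

Call $j$ *safe* if $\delta(j)\le m_j+\epsilon r(j)$, and *exposed* otherwise. An exposed client has $r(j)>0$. A point $x$ is *near* an exposed client $j$ if $d(j,x)\le m_j+\epsilon r(j)/2$. In particular, $s(j)$ and $o(j)$ are near $j$. Since $\delta$ is 1-Lipschitz,
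$$\epsilon r(j)/2<\delta(x)\le45r(j)/\epsilon\qquad\text{whenever $x$ is near $j$.}\tag{1}$$

Finally, the *stake* of pair $i$ is
$$c_i=L_i+\delta(s_i)+\sum_{j\text{ owns }i}u_j .$$
Both $\delta(s_i)$ and $\delta(o_i)$ are at most $c_i$. Since $r(s_i)\le\ell_i$, Lemmas 2.2 and 2.3 give
$$\sum_i c_i=O(U/\epsilon).\tag{2}$$

### 2.3 Separating the Stakes

We will modify pairs in two ways. The quantities $\delta,r,\ell_i,L_i,g_i,c_i$ always keep their original values.

To *retire* a pair is to decide that its two ends will be placed in the same group. A retired pair is not modified again.

To *redirect* pair $i$ to a point $y$ is to append a forward step from its target to $y$ and move the target to $y$. We do this only when $y$ and one current end of the pair are near the same exposed client. No pair will be redirected more than twice.

**Lemma 2.4** *The steps appended to route $i$ have total length at most $60(\ell_i+\delta(s_i))/\epsilon^2$.*

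**Proof.** Let $a$ be $\delta(s_i)$ plus the current distance between the ends of the pair. Suppose the end $x$ and the point $y$ are near $j$. By (1),
$$d(x,y)\le3r(j)\le6\delta(x)/\epsilon\le6a/\epsilon .$$
So the new step has length at most $7a/\epsilon$, and $a$ grows by a factor of at most $8/\epsilon$. Two steps add at most $7/\epsilon+56/\epsilon^2\le60/\epsilon^2$ times the initial value of $a$. □

Some clients will be declared *lost*, and will rely only on their locks. Two rules apply throughout:

- A client is lost as soon as a pair that it owns is redirected.
- An exposed client $j$ is lost as soon as the pair of $s(j)$ or of $o(j)$ is retired.

Choose $\tau$ uniformly from $\{0,\dots,N-1\}$ and put $\rho_\beta=Q^{\beta N+\tau}$ for $\beta\in\mathbb Z$. *Band* $\beta$ is the interval $[\rho_\beta,\rho_{\beta+1})$. A number in this band is *marginal* if it lies outside $[Q\rho_\beta,\rho_{\beta+1}/Q)$. Each positive number is marginal with probability $2/N\le2\theta$.

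Retire every pair with $\ell_i=0$. This loses no client, by (1), because $\delta$ vanishes at the ends of such a pair. Next, retire every pair with a marginal stake and every lock with marginal $\ell_i$. Declare every exposed client with marginal $r(j)$ lost.

The *band of a pair*, and of its two ends, is the band of its stake. The *scale* of an exposed client $j$ is the band of $r(j)$. By (1) and the choice of $Q$, every exposed client $j$ that is not lost has the following property:

> (∗) If $x$ is near $j$, then the band containing $\delta(x)$ is the scale of $j$.

Since $\delta(s(j))$ is at most the stake of its pair, the scale of $j$ is at most the band of $s(j)$.

We now treat clients whose two facilities lie in different bands. Go through the elements $x$ of the remaining pairs in any order.

- Suppose $x\in S$. If some exposed client $j$, not yet lost, has $s(j)=x$ and has $o(j)$ in a lower band, choose one such client. Redirect the pair of $o(j)$ to $x$ and retire it. We call this pair the *guard* of $x$.
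- Suppose $x\in O$. Consider in turn each band $\beta$ below the band of $x$. If some exposed client $j$, not yet lost, has $o(j)=x$ and has $s(j)$ in band $\beta$, choose one such client. Redirect the pair of $s(j)$ to $x$. We call its new target the *stand-in* for $x$ in band $\beta$.

Each pair is redirected at most once here, since its owners are lost afterwards.

**Lemma 2.5** *The pairs redirected in this step have total stake $O(\theta U)$.*

**Proof.** Let $x$ be an end of pair $i$, in band $\beta'$. It causes at most one redirection in each lower band. The stakes of these pairs sum to at most
$$\sum_{\beta<\beta'}\rho_{\beta+1}\le2\rho_{\beta'}\le2c_i/Q.$$
Sum over $x$ and use (2). □

Consider an exposed client $j$ that is not lost. If $s(j)$ has a higher band than $o(j)$, then $s(j)$ has a guard, and we call $j$ *guarded*. Otherwise we call $j$ a *client of band $\beta$*, where $\beta$ is the band of $s(j)$. In this case let $\bar o(j)=o(j)$ if $o(j)$ is also in band $\beta$, and let $\bar o(j)$ be its stand-in in band $\beta$ if it is not.

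### 2.4 Finding Hubs

At any time, the *active* elements are the ends of pairs that are neither retired nor redirected, together with the stand-ins whose pairs are not retired. A pair with two active ends is an *active lock* if it is a lock, and is *loose* otherwise.

For each band $\beta$, sample a forest $F_\beta$ from Definition 2.1 with parameters $\rho_\beta,\Lambda,\theta$. Only finitely many bands are relevant. Build a forest $T_\beta$ from $F_\beta$ as follows. For each cluster $Z$ of $F_\beta$ and each $\gamma<\beta$, take a separate copy of $F_\gamma$ and make its roots children of $Z$. The depth of $T_\beta$ is at most $2t$, however many bands there are.

Each active element $x$ of band $\beta$ has a *position* in $T_\beta$. Let $Z$ be its cluster in $F_\beta$. If $\delta(x)$ lies in a band $\gamma<\beta$, the position is the cluster of $x$ in the copy of $F_\gamma$ below $Z$. Otherwise the position is $Z$.

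For $\gamma\le\beta$, a walk has a *hub at scale $\gamma$ in $T_\beta$* if it has a hub in $F_\gamma$ and, when $\gamma<\beta$, all its points lie in one cluster $Z$ of $F_\beta$. In the latter case we regard the hub as a node of the copy below $Z$. We ask for the following hubs in $T_\beta$.

- For each loose pair of band $\beta$, a hub of its route at scale $\beta$.
- For each active lock $i$ of band $\beta$, a hub of the walk $(s_i,o_i)$ at scale $\gamma$, where $\gamma$ is the band of $\ell_i$.
- For each client $j$ of band $\beta$, a hub $A_j$ of $(j,s(j))$ and a hub $B_j$ of $(j,\bar o(j))$, both at the scale of $j$.

A walk for which we ask at scale $\gamma$ has length less than $\rho_{\gamma+1}/Q$. So each request fails with probability at most $\theta+b/Q\le2\theta$. If a request fails, retire the pair or declare the client lost. Otherwise fix a hub and a hub point.

**Lemma 2.6** *The hub of a loose pair or an active lock is an ancestor of the positions of both its ends. No two active locks of the same band have the same hub. For a client $j$ of band $\beta$ that is not lost, $A_j$ is an ancestor of the position of $s(j)$, $B_j$ is an ancestor of the position of $\bar o(j)$, and one of $A_j,B_j$ is an ancestor of the other.*

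**Proof.** The claims about positions follow from the definitions, using Lemma 2.3 for locks and (∗) for clients. The nodes $A_j$ and $B_j$ lie in the same copy of a forest, and both are ancestors of the cluster of $j$ there.

Suppose locks $i,i'$ share a hub at scale $\gamma$. Then $d(s_i,s_{i'})\le\ell_i+\rho_\gamma+\ell_{i'}\le3\max\{\ell_i,\ell_{i'}\}$, contradicting Lemma 2.3. □

### 2.5 Choosing Donors

Work in each $T_\beta$ separately, with the clients of band $\beta$ that are not lost at the start of this step.

Let $A$ be a node with $A_j=A$ for some client. Among these clients, choose one minimizing the distance from its hub point to $s(j)$, and call this element $s_A$. Define $o_B$ in the same way from the clients with $B_j=B$ and the elements $\bar o(j)$.

A client $j$ of scale $\gamma$ can travel to its own hub point, cross the cluster, and continue to the chosen element. Hence
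$$d(j,s_{A_j})\le d(j,S)+\rho_\gamma,\qquad d(j,o_{B_j})\le d(j,O)+\rho_\gamma .$$
Since $\rho_\gamma\le r(j)/Q$, both $s_{A_j}$ and $o_{B_j}$ are near $j$. Our aim is that every swap leaves one of these two locations open.

For each node $A$, define two sets of elements:
$$X_A=\{o_{B_j}: A_j=A,\ B_j\text{ is a descendant of }A\},$$
$$Y_A=\{s_{A_j}: B_j=A,\ A_j\text{ is a proper descendant of }A\}.$$
Their members are positioned in the subtree of $A$. So each element lies in at most $2t$ of these sets, and each pair meets at most $4t$ of them.

Process the sets one at a time. Split the currently active members of the set into blocks of size $M$, leaving fewer than $M$ over. From each block choose a uniformly random member, then redirect and retire its pair. The new target is the location of $s_A$ if the set is $X_A$, and the location of $o_A$ if it is $Y_A$, where locations are taken at the start of this step. We call these pairs the *donors* of the set.

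The redirection is permitted, because the member and the new location are near a common client. Each pair becomes a donor with probability at most $4t/M\le4\theta$, conditioned on all earlier steps. At the end:

> (∗∗) A set with $q$ donors has fewer than $M(q+1)$ active members.

Declare a client $j$ lost if the pair of $s_{A_j}$ or of $o_{B_j}$ became a donor. No pair is modified after this point.

**Lemma 2.7** *We have $\mathbb E\sum_{j\text{ lost}}u_j=O(\theta U)$ and $\mathbb E\sum_{i\text{ redirected}}c_i=O(\theta U/\epsilon)$.*

**Proof.** The stake of a pair includes $u_j$ for each of its owners. So Lemma 2.5 covers the clients lost through the redirections of Step 2.

Every other loss of a client $j$ comes from one of a constant number of events, each of probability $O(\theta)$. These are that $r(j)$ is marginal, that one of its two hub requests fails, that the pair of $s(j)$ or $o(j)$ is retired for a marginal value or a failed request, or that one of at most five specified pairs becomes a donor. This proves the first bound. The second follows from Lemma 2.5, the bound on the probability of becoming a donor, and (2). □

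### 2.6 Forming the Groups

We use a standard fact. *A list of integers in $[-n,n]$ with sum zero can be split into sublists of sum zero, each with at most $2n$ entries.*

To see this, set the zeros aside. Order the other entries by taking a positive one when the running sum is at most zero, and a negative one otherwise. All running sums lie in $(-n,n]$. If there are more than $2n$ entries, two of the first $2n+1$ running sums agree. Remove the entries between them and repeat.

Start with every active element in a group of its own. Process the nodes of each $T_\beta$, children before parents. At a node $A$, do the following in order.

1. If $A$ is the hub of an active lock, merge the groups of its two ends.
2. Suppose $s_A$ is defined and active. If $X_A$ has a donor, add both ends of one donor to the group of $s_A$. Otherwise merge that group with the groups of all active members of $X_A$.
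3. Suppose $o_A$ is defined and active, and $Y_A$ has $q$ donors. Consider the groups that contain an active member of $Y_A$ but do not contain $o_A$. By (∗∗), we can split them into at most $q+1$ bundles of at most $M$ groups. Merge one bundle with the group of $o_A$. Merge each other bundle into one group, together with both ends of its own donor.
4. Among the loose pairs with hub $A$, let the *charge* of a group be the number of sources it contains minus the number of targets. The charges sum to zero. Use the fact above to merge the groups of nonzero charge into groups of charge zero.

When all nodes are processed, add to the group of each active stand-in the source of its pair. Add to the group of each active source both ends of its guard, if it has one. Every retired pair that has not been placed forms a group of its own.

**Lemma 2.8** *The groups partition the sources and targets, and their sizes are bounded by a function $p$ of $M$ and $t$. Moreover:*

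1. *every pair that is not loose, and in particular every lock, has both ends in one group;*
2. *every group has charge zero at every node;*
3. *if a client $j$ of band $\beta$ is not lost, then the group of $s_{A_j}$ contains a target near $j$.*

**Proof.** By Lemma 2.6, the operations at $A$ involve only groups whose active elements are positioned in the subtree of $A$. Suppose these groups have size at most $n$ just before $A$ is processed.

After the first three operations their sizes are at most $2n$, $2Mn$ and $n'=4M^2n$, respectively. For the second bound we use (∗∗) with $q=0$. After the fourth operation their sizes are at most $2(n')^2$. The depth is at most $2t$, and the final additions at most triple the size of a group. This gives the bound $p$.

Groups are never split, so (1) and (2) hold by construction. For (3), both $s_{A_j}$ and $o_{B_j}$ are active. If $B_j$ is a descendant of $A_j$, operation 2 at $A_j$ gives the group of $s_{A_j}$ either $o_{B_j}$ or a target at the location of $s_{A_j}$. Otherwise operation 3 at $B_j$ ensures that it contains $o_{B_j}$ or a target at the same location. □

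### 2.7 Putting it all Together

For a group $P$, let $S_P$ be obtained from $S$ by removing the sources in $P$ and adding the targets in $P$. By Lemma 2.8 these are equal in number. So $S_P$ arises from a $p$-swap, and there are at most $k$ groups.

**Lemma 2.9** $\ \mathbb E\sum_P\big(W(S_P)-W(S)\big)\le W(O)-W(S)+O(\epsilon U)$.

**Proof.** Split the route of each loose pair at its hub point into a first part and a second part. If the hub point lies on a backward step, split the corresponding arc $(h_i,s_i)$ there as well. No length changes.

Fix $P$ and start from the arcs realizing $S$. Apply the whole route of each pair in $P$ that is not loose. For loose pairs, apply the first part if the source is in $P$, and the second part if the target is in $P$. By Lemma 2.2(1), no arc is deleted twice.

At each hub, the number of first parts ending there equals the number of second parts starting there. Join them in any order by new arcs. In band $\beta$ such an arc has length at most $\rho_\beta\le c_i/Q$, where $i$ is the pair whose first part it extends. The resulting arcs realize $S_P$.

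Over all groups, each part of each route is applied exactly once. Using Lemma 2.4,
$$\sum_P\big(W(S_P)-W(S)\big)\le\sum_i g_i+\frac{60}{\epsilon^2}\sum_{i\text{ redirected}}c_i+\frac1Q\sum_i c_i .$$
Now apply Lemma 2.2(2), Lemma 2.7 and (2). □

**Lemma 2.10** *Let $\Delta_j=\sum_P\big(d(j,S_P)-d(j,S)\big)$. Every client has $\Delta_j\le O(r(j)/\epsilon^3)$. A client that is not lost has $\Delta_j\le d(j,O)-d(j,S)+\epsilon r(j)$.*

**Proof.** Only the group $P_1$ containing $s(j)$ can contribute a positive term.

Let $i$ be the lock chosen for $j$. Its ends lie in one group, so one of them belongs to $S_{P_1}$. They were originally within $\delta(j)$ of $j$, and $\ell_i+\delta(s_i)=2\ell_i\le4\delta(j)$. Lemmas 2.4 and 2.3 give
$$d(j,S_{P_1})\le(1+240/\epsilon^2)\,\delta(j)=O(r(j)/\epsilon^3).$$

Now suppose $j$ is not lost. We claim that $d(j,S_{P_1})\le m_j+\epsilon r(j)$.

- If $j$ is safe, this holds because its lock was not redirected.
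- If $j$ is guarded, then $P_1$ contains a target at the location of $s(j)$.
- Otherwise, either $s_{A_j}$ remains in $S_{P_1}$, or $P_1$ contains a target near $j$ by Lemma 2.8(3).

The pair of $o(j)$ was not redirected, so $o(j)$ belongs to some group $P_2$ at its original location. If $P_2=P_1$, then $\Delta_j\le d(j,O)-d(j,S)$. Otherwise
$$\Delta_j\le\big(m_j+\epsilon r(j)-d(j,S)\big)+\min\{0,\,d(j,O)-d(j,S)\}=d(j,O)-d(j,S)+\epsilon r(j).\qquad\square$$

**Proof of Theorem 1.2.** Both classes have hub forests, by Section 3. Since $|d(j,O)-d(j,S)|\le r(j)$, Lemma 2.10 gives
$$\sum_jD_j\Delta_j\le\sum_jD_j\big(d(j,O)-d(j,S)\big)+\epsilon U+O(\epsilon^{-3})\sum_{j\text{ lost}}u_j .$$
By Lemma 2.7, the last term has expectation $O(\epsilon U)$. Adding Lemma 2.9,
$$\mathbb E\sum_P\big(\mathrm{cost}(S_P)-\mathrm{cost}(S)\big)\le\mathrm{cost}(O)-\mathrm{cost}(S)+O(\epsilon U).$$
Some outcome of the random choices satisfies this bound. □

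**Proof of Theorem 1.1.** Let $\epsilon\le1/4$ and take $p$ from Theorem 1.2. The algorithm is as follows.

> Let $S$ be any solution.
> **while** some $p$-swap gives $S'$ with $\mathrm{cost}(S')<(1-\epsilon/k)\,\mathrm{cost}(S)$ **do** $S\leftarrow S'$.
> **return** $S$.

An iteration examines $(k|V|)^{O(p)}$ swaps and computes one minimum cost matching for each. For rational input, the logarithm of the ratio between any two positive costs is polynomial in the input size. So the number of iterations is polynomial.

Apply Theorem 1.2 to the output $S$ and an optimal solution $O$. Each of the at most $k$ terms on the left is at least $-(\epsilon/k)\,\mathrm{cost}(S)$. Therefore
$$(1-2\epsilon)\,\mathrm{cost}(S)\le(1+\epsilon)\,\mathrm{cost}(O).$$
Rescaling $\epsilon$ completes the proof. □

## 3 Constructing Hub Forests

### 3.1 Minor-Free Graphs

A graph has *treedepth* at most $t$ if there is a rooted forest of depth at most $t$ on its vertices such that every edge of the graph joins a vertex to one of its ancestors. In such a forest, every connected subgraph has a vertex that is an ancestor of all its vertices.

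We use two published results.

- **Low-diameter partitions** [14, 9]. For every $H$ there is a constant $b$ such that, for every edge-weighted $H$-minor-free graph and every $\rho>0$, there is a random partition of the vertices into parts of diameter at most $\rho$ in the shortest path metric, in which each edge $xy$ is cut with probability at most $b\,d(x,y)/\rho$.
- **Fractional treedepth-fragility** ([7], using [6]). For every $H$ and $\theta'>0$ there is a constant $t$ such that every $H$-minor-free graph has a random vertex set, containing each vertex with probability at most $\theta'$, whose deletion always leaves treedepth at most $t$.

**Lemma 3.1** *For every fixed $H$, the shortest path metrics of $H$-minor-free graphs have hub forests.*

**Proof.** Take a low-diameter partition, and let the clusters be the connected components of its parts. This cuts no additional edges. A union bound along a shortest path gives condition 1 of Definition 2.1.

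Contract each cluster to a vertex. The resulting graph is $H$-minor-free. Apply the second result to it with $\theta'=\theta/(1+b\Lambda)$. Take a forest witnessing the treedepth of the remaining graph, and make each deleted cluster an isolated root.

Consider a walk of length at most $\Lambda\rho$, and replace each of its steps by a shortest path. In expectation, the resulting walk meets at most $1+b\Lambda$ clusters. So with probability at least $1-\theta$, none of them is deleted. They then form a connected subgraph of the remaining graph, and one of them is an ancestor of all the others. This cluster contains a vertex of one of the shortest paths, so it is a hub. □

### 3.2 Doubling Metrics

A metric has *doubling dimension* at most $\kappa$ if every ball can be covered by $2^\kappa$ balls of half the radius. We use standard ball carving; see, for example, [13].

**Lemma 3.2** *For every fixed $\kappa$, the metrics of doubling dimension at most $\kappa$ have hub forests.*

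**Proof.** Take a maximal set of *centers* with pairwise distances greater than $\rho/4$, in a fixed order. Choose $R$ uniformly from $[\rho/4,\rho/2]$, and assign every point to the first center within distance $R$. The parts have diameter at most $\rho$.

Points $x,y$ are separated only if some center is within $R$ of exactly one of them. For each center this has probability at most $4d(x,y)/\rho$, and only $2^{O(\kappa)}$ centers are within $\rho/2$ of $x$ or $y$. So the separation probability is at most $b_0\,d(x,y)/\rho$ for a constant $b_0\ge1$ depending on $\kappa$.

Construct a second, coarse partition in the same way with $\rho'=b_0\Lambda\rho/\theta$. The clusters are the nonempty intersections of parts of the two partitions. Condition 1 holds with $b=2b_0$.

By the doubling property, the number of clusters in a coarse part is bounded in terms of $\kappa$, $\Lambda$ and $\theta$. Arrange the clusters of each coarse part in a rooted path, in any order.

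A walk of length at most $\Lambda\rho$ stays in one coarse part with probability at least $1-b_0\Lambda\rho/\rho'=1-\theta$. In that case, the highest cluster that it visits is a hub. □

## 4 Hardness Result

**Proof of Theorem 1.3.** It is NP-complete to decide whether a connected planar graph on $n$ vertices has a dominating set of size $k\le n$ [12]. Give all edges length 1, start $k$ facilities at one vertex, and give every vertex demand $kn$.

Every solution $S$ has $W(S)<kn$ and $\sum_j d(j,S)\ge n-k$. Equality holds in the second bound exactly when $S$ is a dominating set of $k$ distinct vertices. So such a set exists if and only if the optimum is less than $(n-k+1)kn$.

All costs are integers bounded by a polynomial in $n$. A fully polynomial scheme would therefore find the optimum in polynomial time. □

## 5 Concluding Remarks

Our bound on $p$ grows very quickly as $\epsilon$ decreases, and we have not tried to improve it. It would be interesting to obtain a running time of the form $f(\epsilon)\cdot|V|^{O(1)}$.

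We do not treat the weighted version raised in [11], in which each facility has its own cost per unit of distance. Our proof joins the first part of one route to the second part of another, which uses the fact that all facilities pay the same rate.

Finally, our results do not improve the ratio in general metrics. It remains open whether TM-MFL can be approximated there as well as $k$-median can. Steps 1 and 2 use only the triangle inequality, so they may be of use for this question.
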